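# A Short Convergence Proof for a Parallel Descent Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we give a short proof of the convergence theorem for the descent method of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto, which minimizes the sum of a continuously differentiable convex function and a closed proper convex function. We assume that zero lies in the relative interior of the domain of the conjugate of the objective, and that the smooth term has a Lipschitz gradient on the initial level set. Two further original hypotheses, a bounded selection of subgradients and a positive lower bound on the regularization weights, are removed. The original statement also asserts that the weights are bounded above without the Lipschitz condition. We prove this assertion with that condition and show that it is false without it. Convergence of the associated parallel algorithm follows.

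**Key Words** Convex programming, descent method, proximal gradient method, ratio test, decomposition.

**Abbreviated Title** Short proof for a descent algorithm

## 1. Introduction

Many first-order methods choose their step-size by comparing the decrease predicted by a model with the decrease obtained. An early example is the method of Fukushima, Haddou, Nguyen, Strodiot and Sugimoto [7] for the problem

$$\text{(P)}\qquad \text{minimize}\quad \Phi(y)=f(y)+g(y)\quad\text{over}\quad y\in R^N .$$

Throughout, $f:R^N\to R$ is a convex function of class $C^1$, and $g:R^N\to R\cup\{+\infty\}$ is a closed proper convex function. The method takes proximal gradient steps with an adaptive weight $\lambda_k$. Applied to a Fenchel dual, it becomes a parallel decomposition algorithm.

The main theorem [7, Theorem 3.6] concludes that the stationarity residual, the optimality gap and the distance to the solution set all tend to zero. It has four hypotheses:

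- **(H1)** $0\in\operatorname{ri}(\operatorname{dom}\Phi^*)$.
- **(H2)** $\nabla f$ is Lipschitz continuous, with constant $\sigma$, on $\Lambda=\{y\mid\Phi(y)\le\Phi(y^1)\}$, where $y^1$ is the starting point.
- **(H3)** $g$ has a bounded sequence of subgradients at the projected iterates $u^k$ defined in Section 3.
- **(H4)** $\inf_k\lambda_k>0$.

The proof in [7] transports subdifferentials along the constancy space of $\Phi$, derives a uniform estimate for the step, and studies the ratio asymptotically as $\lambda\to\infty$. It then obtains two of the three conclusions from a theorem of Auslender, Cominetti and Crouzeix [2].

We prove all three conclusions from (H1) and (H2), using none of these steps. The main simplification is to replace $g$ by its chord along the trial step and minimize a differentiable function of one variable. The minimizer automatically gives a point of $\Lambda$, and the vanishing derivative gives an explicit bound on $\lambda_k$. We also reverse the order of the conclusions: function values come first, from a single subgradient inequality, and stationarity comes last.

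One clause of the original theorem needs correction. It claims that (H1) and (H3) alone make $\{\lambda_k\}$ bounded above, and Section 5 gives a counterexample. We prove this clause under (H2), which [7] assumes in any case for its convergence conclusions. Every other assertion of the theorem is proved under its original hypotheses or fewer. Our comments and numbering refer to the August 1993 text of [7]; we have not compared it with the journal version.

The closest later work analyzes similar ratio tests [1, 5, 6, 15]. We keep the usual outline of such analyses, which is to bound the weight and then sum the predicted decreases. Aravkin, Baraldi and Orban [1] and Uzun et al. [15] start from a quadratic bound on the model error at the trial point. Hypothesis (H2) does not supply such a bound, because the trial point may lie outside $\Lambda$. In addition, [15] assumes a compact level set and imposes (H4), while the result of Dünner et al. [6] for general convex $g$ assumes bounded iterates. For line search variants with bounded step-sizes, Bello Cruz and Nghia [4] and Salzo [13] prove more than is claimed here, namely weak convergence of the iterates in Hilbert space without a Lipschitz condition. Their arguments use Fejér-type monotonicity and the dependence of the proximal step on its parameter. The proof below needs neither of these tools, nor a descent lemma.

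Its ingredients have classical sources. Lemma 3.1 is a form of the standard proximal gradient estimates [3, 9, 14]. Lemma 3.2 adapts the textbook existence argument for Wolfe step-sizes [10, Lemma 3.1], with the chord bound used in composite line searches [14]. The projection in Lemma 3.3 and the perturbation function in Section 4 come from [2, 7]. The observation that the gradient is constant on the solution set is due to Mangasarian [8]. We prove each of these facts in the form we need, and quote only textbook convex analysis.

Section 2 recalls the method and Section 3 proves the theorem. Section 4 deduces convergence of the parallel algorithm. Section 5 contains an application and the counterexample.

## 2. Basic Algorithm

The method of [7] is as follows.

**Algorithm 1.**

**Step 1.** Fix $0<\mu_0<\mu_1<\mu_2<1$, $\gamma>1$, $y^1\in\operatorname{dom}g$ and $\lambda_1>0$. Put $k:=1$.

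**Step 2.** Let $d^k$ be the unique minimizer of
$$\frac{\lambda_k}{2}\|d\|^2+\nabla f(y^k)^Td+g(y^k+d).$$

**Step 3.** Evaluate the predicted decrease
$$\Delta_k:=g(y^k)-g(y^k+d^k)-\nabla f(y^k)^Td^k,$$
and stop if it is zero.

**Step 4.** With $q_k:=\big(\Phi(y^k)-\Phi(y^k+d^k)\big)/\Delta_k$, put
$$y^{k+1}:=\begin{cases}y^k&\text{if }q_k\le\mu_0,\\ y^k+d^k&\text{if }q_k>\mu_0,\end{cases}
\qquad
\lambda_{k+1}:=\begin{cases}\gamma\lambda_k&\text{if }q_k\le\mu_1,\\ \lambda_k&\text{if }\mu_1<q_k\le\mu_2,\\ \lambda_k/\gamma&\text{if }q_k>\mu_2.\end{cases}$$
Increase $k$ by one and return to Step 2.

Both $y^k$ and $y^k+d^k$ lie in $\operatorname{dom}g$, and optimality in Step 2 means that

$$-\nabla f(y^k)-\lambda_kd^k\in\partial g(y^k+d^k). \tag{2.1}$$

We write $K=\{k\mid q_k>\mu_0\}$ for the set of accepted iterations and $S^*$ for the solution set of (P).

## 3. Convergence of Basic Algorithm

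We first show that the predicted decrease controls both the step and the optimality gap.

**Lemma 3.1** *At every iteration, $\lambda_k\|d^k\|^2\le\Delta_k$ and*
$$\Phi(y^k)-\Phi(z)\le\Delta_k+\sqrt{\lambda_k\Delta_k}\,\|z-y^k\|\qquad\text{for all }z\in R^N. \tag{3.1}$$

**Proof** Omit the index $k$. Convexity of $f$ and (2.1) give
$$f(z)\ge f(y)+\nabla f(y)^T(z-y),\qquad g(z)\ge g(y+d)-(\nabla f(y)+\lambda d)^T(z-y-d).$$
Their sum reads
$$\Phi(y)-\Phi(z)\le\Delta-\lambda\|d\|^2+\lambda d^T(z-y).$$
Taking $z=y$ proves the first claim. Hence $\lambda\|d\|\le\sqrt{\lambda\Delta}$, and (3.1) follows from the Cauchy–Schwarz inequality. $\square$

By (3.1), the algorithm can stop only at a solution. At all other iterations $\Delta_k>0$, so $\Phi(y^k)$ is nonincreasing and every iterate lies in $\Lambda$.

The next lemma is the key step.

**Lemma 3.2** *Assume* (H2). *If $q_k\le\mu_1$, then $\lambda_k\le\sigma/(1-\mu_1)$.*

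**Proof** Omit the index $k$, and define on $[0,1]$
$$h(t)=f(y+td)+(1-t)g(y)+t\,g(y+d)-\Phi(y)+\mu_1t\Delta .$$
Then $h(0)=0$, $h(1)=(\mu_1-q)\Delta\ge0$ and
$$h'(t)=\big(\nabla f(y+td)-\nabla f(y)\big)^Td-(1-\mu_1)\Delta .$$
Since $h'(0)<0$, the minimum of $h$ is negative and is attained at some $t\in(0,1)$. Convexity of $g$ gives $\Phi(y+td)-\Phi(y)\le h(t)<0$, so $y+td\in\Lambda$. Now $h'(t)=0$, (H2) and Lemma 3.1 yield
$$(1-\mu_1)\Delta=\big(\nabla f(y+td)-\nabla f(y)\big)^Td\le\sigma\|d\|^2\le\sigma\Delta/\lambda. \qquad\square$$

Let $\Phi_\infty$ be the recession function of $\Phi$, and let $L=\{v\mid\Phi_\infty(v)=\Phi_\infty(-v)=0\}$ be the constancy space. Write $\Pi$ for the orthogonal projection onto $L^\perp$, and put $u^k=\Pi y^k$. Like every closed proper convex function, $\Phi$ satisfies [11, Theorems 12.2 and 13.3]

$$\Phi(y)=\sup_{p\in\operatorname{dom}\Phi^*}\{p^Ty-\Phi^*(p)\},\qquad \Phi_\infty(v)=\sup_{p\in\operatorname{dom}\Phi^*}p^Tv. \tag{3.2}$$

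**Lemma 3.3** *We have $\Phi=\Phi\circ\Pi$. Under* (H1), *the set $\Lambda\cap L^\perp$ is compact.*

**Proof** By the second formula in (3.2), $L^\perp$ is the linear span of $\operatorname{dom}\Phi^*$. The first formula then gives $\Phi=\Phi\circ\Pi$. Under (H1), each $p\in L^\perp$ has a positive multiple $\varepsilon p\in\operatorname{dom}\Phi^*$, and
$$\varepsilon p^Ty\le\Phi(y^1)+\Phi^*(\varepsilon p)\qquad\text{for all }y\in\Lambda.$$
Letting $p$ run through an orthonormal basis of $L^\perp$ and its negatives shows that the closed set $\Lambda\cap L^\perp$ is bounded. $\square$

We can now prove the main theorem.

**Theorem 3.4** *Let $\{y^k\}$ be an infinite sequence produced by Algorithm 1.*

(a) *Under* (H1), *$\{u^k\}$ is bounded and $S^*\ne\emptyset$.*

(b) *Under* (H2), *$\lambda_k\le\bar\lambda:=\max\{\lambda_1,\ \gamma\sigma/(1-\mu_1)\}$ for all $k$.*

(c) *Under* (H1) *and* (H2), *as $k\to\infty$,*

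- (i) $\operatorname{dist}\big(0,\nabla f(y^k)+\partial g(y^k)\big)\to0$,
- (ii) $\Phi(y^k)\to\min\Phi$,
- (iii) $\operatorname{dist}(y^k,S^*)\to0$.

**Proof** (a) By Lemma 3.3, $\Pi$ maps $\Lambda$ into the compact set $\Lambda\cap L^\perp$ and preserves $\Phi$. This set therefore contains every $u^k$, and a minimizer of the closed function $\Phi$ over it solves (P).

(b) The weight increases only when $q_k\le\mu_1$. In that case Lemma 3.2 gives $\lambda_{k+1}\le\gamma\sigma/(1-\mu_1)$.

(c) Each rejection multiplies the weight by $\gamma$, so $K$ is infinite by (b). The acceptance rule gives $\mu_0\sum_{k\in K}\Delta_k\le\Phi(y^1)-\min\Phi$. Hence $\Delta_k\to0$ along $K$.

Fix $y^*\in S^*$. Lemma 3.3 gives $S^*+L=S^*$, so $z=y^*+y^k-u^k$ is a solution. With this $z$, (3.1) implies
$$\Phi(y^k)-\min\Phi\le\Delta_k+\sqrt{\bar\lambda\Delta_k}\,\|y^*-u^k\| .$$
The right-hand side tends to zero along $K$, and the left-hand side is nonincreasing. This proves (ii).

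Since $\Phi(u^k)=\Phi(y^k)$ and $\Phi$ is closed, every accumulation point of the bounded sequence $\{u^k\}$ lies in $S^*$. Thus $\operatorname{dist}(y^k,S^*)=\operatorname{dist}(u^k,S^*)\to0$, which is (iii).

For (i), let $z\in S^*$. The convex functions $f$ and $g$ have a constant sum on $[y^*,z]$, so $f$ is affine there. The nonnegative function $f-f(y^*)-\nabla f(y^*)^T(\,\cdot-y^*)$ therefore vanishes at $z$, and so does its gradient. Thus $\nabla f=\nabla f(y^*)$ on $S^*$. As $S^*\subset\Lambda$, we get
$$\|\nabla f(y^k)-\nabla f(y^*)\|\le\sigma\operatorname{dist}(y^k,S^*)\to0 .$$
For $k\in K$, (2.1) and Lemma 3.1 now give
$$\operatorname{dist}\big(0,\nabla f(y^{k+1})+\partial g(y^{k+1})\big)\le\|\nabla f(y^{k+1})-\nabla f(y^k)\|+\sqrt{\bar\lambda\Delta_k}\to0 .$$
Rejected steps leave the iterate unchanged, so (i) holds for the whole sequence. $\square$

We also recover [7, Corollary 3.7], again without (H3) and (H4).

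**Corollary 3.5** *Assume* (H2) *and $0\in\operatorname{int}(\operatorname{dom}\Phi^*)$. Then $\{y^k\}$ is bounded, and all its accumulation points solve* (P).

**Proof** Here $L^\perp=R^N$, so $y^k=u^k$. Apply parts (a) and (c)(iii) of Theorem 3.4. $\square$

## 4. Parallel Decomposition Algorithm

The application that motivates [7] is

$$\text{(Q)}\qquad\text{minimize}\quad f_0(x)+\sum_{i=1}^mf_i(x)\quad\text{over}\quad x\in R^n .$$

We keep the assumptions made there. The function $f_0:R^n\to R$ is differentiable, and $f_0-\frac\alpha2\|\cdot\|^2$ is convex for some $\alpha>0$. The functions $f_1,\dots,f_m$ are closed proper convex, and there is a point $\hat x\in\bigcap_{i=1}^m\operatorname{ri}(\operatorname{dom}f_i)$.

For $y=(y_1,\dots,y_m)\in R^{mn}$, the Fenchel dual is

$$\text{(D)}\qquad\text{minimize}\quad\Phi(y)=F(y)+G(y),\qquad F(y)=f_0^*\Big(\sum_{i=1}^my_i\Big),\quad G(y)=\sum_{i=1}^mf_i^*(-y_i).$$

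By strong convexity, $f_0^*$ is finite and differentiable with a $(1/\alpha)$-Lipschitz gradient [12, Proposition 12.60]. The map $x(y)=\nabla f_0^*(\sum_iy_i)$ is therefore $(\sqrt m/\alpha)$-Lipschitz, and $\nabla F(y)=(x(y),\dots,x(y))$.

Since $G$ is separable, Step 2 splits into $m$ independent problems. Algorithm 2 of [7] is an implementation of Algorithm 1 on (D) that solves these problems in parallel and returns $x^k=x(y^k)$. The following result is [7, Theorem 4.1] with (H3) and (H4) deleted.

**Theorem 4.1** *Under the above assumptions, apply Algorithm 1 to* (D) *from $y^1\in\operatorname{dom}G$. If it stops at iteration $k$, then $y^k$ solves* (D) *and $x^k$ solves* (Q). *Otherwise $\{u^k\}$ is bounded, $\operatorname{dist}(0,\nabla F(y^k)+\partial G(y^k))\to0$, and $x^k$ converges to the unique solution of* (Q).

**Proof** Hypothesis (H2) holds because $\nabla F$ is globally Lipschitz. To verify (H1), consider the convex function
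$$H(v)=\inf_x\Big\{f_0(x)+\sum_if_i(x-v_i)\Big\}.$$
Substituting $z_i=x-v_i$ in the supremum that defines $H^*$ gives $H^*=\Phi$. Since $\Phi$ is proper, so is $H$, and $\Phi^*=\operatorname{cl}H$ [11, Theorem 12.2].

The set $\operatorname{dom}H$ is the image of $R^n\times\prod_i\operatorname{dom}f_i$ under the linear map $(x,z)\mapsto(x-z_1,\dots,x-z_m)$. This map sends the relative interior point $(\hat x,\dots,\hat x)$ to $0$. For convex sets, taking relative interiors commutes with linear maps [11, Theorem 6.6], so $0\in\operatorname{ri}(\operatorname{dom}H)$. The domains of a proper convex function and of its closure have the same relative interior [11, Corollary 7.4.1]. Hence (H1) holds, and Theorem 3.4 applies.

It remains to treat $x^k$. Let $y^*\in S^*$ and $x^*=x(y^*)$. The condition $-\nabla F(y^*)\in\partial G(y^*)$ says that $x^*\in\partial f_i^*(-y_i^*)$ for $i=1,\dots,m$. The subdifferentials of a closed proper convex function and of its conjugate are mutually inverse [11, Theorem 23.5], so
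$$-y_i^*\in\partial f_i(x^*)\quad(i=1,\dots,m),\qquad\sum_iy_i^*=\nabla f_0(x^*).$$
These subgradients sum to zero, and therefore $x^*$ solves (Q). By strong convexity the solution is unique, so $x^*$ does not depend on $y^*$. Consequently
$$\|x^k-x^*\|\le\frac{\sqrt m}{\alpha}\operatorname{dist}(y^k,S^*).$$
The right-hand side is zero on termination, by (3.1), and otherwise tends to zero by Theorem 3.4. $\square$

## 5. Special Cases

First let $f_i$ in (Q) be the indicator function of a closed convex set $C_i$, for $i=1,\dots,m$, with $\bigcap_i\operatorname{ri}C_i\ne\emptyset$. In [7, Theorem 4.2], hypothesis (H3) is verified when each $C_i$ is bounded or is a halfspace. Theorem 4.1 makes this verification unnecessary and applies without either restriction.

The second case shows that (H2) in Theorem 3.4(b) cannot be replaced by (H1) and (H3). Take
$$N=1,\qquad f(y)=\tfrac23|y|^{3/2},\qquad g=0.$$
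Then $\Phi^*(p)=|p|^3/3$, so (H1) holds, and (H3) holds because $\partial g\equiv\{0\}$. The algorithm computes
$$d^k=-\frac{\operatorname{sgn}(y^k)\,|y^k|^{1/2}}{\lambda_k},\qquad\Delta_k=\frac{|y^k|}{\lambda_k}.$$

To rule out termination, choose $\gamma$ and $\lambda_1$ rational and $y^1$ transcendental. Every $\lambda_k$ is then rational, and an accepted step satisfies $\lambda_k^4(y^{k+1}-y^k)^4=(y^k)^2$. If $y^{k+1}$ were algebraic, this equation would make $y^k$ algebraic. All iterates are therefore transcendental, hence nonzero, and the algorithm never stops.

Suppose that $\lambda_k\le M$ for all $k$. Then $K$ is infinite. For $k\in K$ we have $|y^k+d^k|<|y^k|$, so $|d^k|<2|y^k|$, which means $|y^k|>1/(4\lambda_k^2)$. Every accepted step thus lowers $\Phi$ by more than
$$\mu_0\Delta_k>\frac{\mu_0}{4M^3}.$$
This contradicts $\Phi\ge0$, so $\{\lambda_k\}$ is unbounded.

The gap in the original argument is at formula (3.5) of [7], where the upper estimate $\|d\|=O(1/\lambda)$ is used to bound the predicted decrease from below. By Theorem 3.4, the convergence conclusions of [7] are nevertheless correct.
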